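# Ideal Affinities via Tangent Cones: How Many Samples Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic subspace clustering (CSC) links two samples when a vector built from them, and from a parameter $\beta>1$, belongs to a tangent cone of the data hull. This paper asks how many noiseless samples CSC needs on independent subspaces to return the *ideal* affinity matrix, when the samples are placed as favorably as possible. For a subspace of dimension $d\ge3$, we show that $\exp(\Omega(\sqrt d+d\log\beta))$ samples are necessary for every $\beta>1$. We construct data sets that match this exponent up to a constant factor, except when $(\beta-1)\sqrt d$ lies in a polylogarithmic window. In that window a factor of at most $O(\sqrt{\log d})$ remains. The constructions are subexponential as $\beta\to1$, whereas the inradius argument behind the existing guarantee needs exponentially many samples. For large $\beta$ we prove a rigidity theorem: the symmetrized samples must form an $O(1/\beta)$-net of the sphere. Hence $(\Theta(\beta))^{d-1}$ samples are necessary and sufficient.

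## 1 Introduction

Data drawn from a union of subspaces are usually clustered in two steps. One first computes an affinity for each pair of samples, and then partitions the resulting graph. The second step is trivial if the affinity matrix is *ideal*, meaning that two samples are linked exactly when they come from the same subspace. Sparse subspace clustering [4] links each sample to only a few others. Jalali and Willett [9] introduced *conic subspace clustering (CSC)* to obtain denser affinities, and pointed out that its true positive rate can reach one on independent subspaces.

Formally, let $S_1,\dots,S_k\subset\mathbb R^n$ be independent subspaces, that is, subspaces whose sum is direct. Let $X^t$ be a finite set of unit vectors spanning $S_t$, and let $X=\bigcup_tX^t$. The tangent cone $\mathcal W(x)$ at $x\in X$ is the convex cone generated by $X-x$. For distinct samples, CSC declares $(x,x')$ positive if

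$$-\operatorname{sign}(\langle x,x'\rangle)\,\beta x'-x\in\mathcal W(x).\tag{1}$$

Since [9] leaves $\operatorname{sign}(0)\in\{\pm1\}$ arbitrary, we call the output ideal if it is correct under every such choice. On symmetric data all pairs pass when $\beta\le1$, so we take $\beta>1$.

Theorem 4 of [9] guarantees true positives in terms of an inradius of the tangent cones, and its authors ask for tighter conditions. We study the limit of any such improvement:

> *Over all possible placements of the samples, how few suffice for CSC to return the ideal affinity matrix at a given $\beta$?*

Let $N^\star(d,\beta)$ be the least value of $|X^1|$ over all data sets as above with $\dim S_1=d$ and ideal output. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1** (Sample size for ideal affinities). *Let $d\ge3$ and $\beta>1$.*

1. $\log N^\star(d,\beta)\ge c(\sqrt d+d\log\beta)$.
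2. $\log N^\star(d,\beta)\le C(\sqrt d+d\log\beta)$, *except possibly when*
$$(\log d)^{-13}<(\beta-1)\sqrt d<(\log d)^{1/2}.\tag{2}$$
*In the range (2), $\log N^\star(d,\beta)\le C\sqrt{d\log d}$.*
3. $(c\beta)^{d-1}\le N^\star(d,\beta)\le(C\beta)^{d-1}$.

*The upper bounds are achieved simultaneously on all subspaces of any independent arrangement of $d$-dimensional subspaces.*

### 1.1 Our contributions

We characterize ideal affinities by an acuteness property of the data hull (Section 2), and identify three obstructions to that property (Section 3). Topology governs $\beta$ near one, volume governs intermediate $\beta$, and rigidity governs large $\beta$. The topological bound is a short application of a theorem of Frick, Hosseini, Myzelev, Narnapatti and Vasileuski [6]. The volume bound is an isodiametric argument. The rigidity theorem connects CSC with symmetry of Birkhoff orthogonality [2, 10]. Stability and approximate forms of that symmetry were studied in [8, 3]; here we obtain a bound on the covering radius that is linear in $1/\beta$ and free of the dimension.

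In Section 4 we give the matching examples. The closest earlier work is by Adiprasito, Avvakumov and Karasev [1]. They construct inscribed symmetric polytopes with $e^{(1/2+o(1))\sqrt d\log d}$ vertices in which facets at opposite vertices never meet. CSC asks for more: samples on a common face must have a positive inner product, and this must persist for samples that are only close to the face. Our constructions achieve both, with the optimal trade-off between size and tolerance outside (2). Section 5 compares these results with the guarantee of [9].

## 2 Ideal Affinities via Acute Configurations: Intuition and Reduction

In this section, we replace the cone membership test by a condition on linear functionals. Proofs are collected in the Appendix.

A *configuration* is a finite set $Z=-Z$ of unit vectors spanning $\mathbb R^d$. It defines a norm, its unit ball, and the facets of that ball:

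$$h(y):=\max_{z\in Z}\langle y,z\rangle,\qquad K:=\{y:h(y)\le1\},\qquad F_z:=\{y\in K:\langle y,z\rangle=1\}.$$

Note that $z\in F_z$, and that $h$ is at most the Euclidean norm $\|\cdot\|$. We call $z\in Z$ a *maximizer* of $y$ if $\langle y,z\rangle=h(y)$. The configuration is *$\beta$-acute* if, for every $y\neq0$, every maximizer $z$ of $y$, and every $z'\in Z$,

$$\langle y,z'\rangle>h(y)/\beta\ \Longrightarrow\ \langle z,z'\rangle>0.\tag{3}$$

In words, every nearly optimal sample makes an acute angle with every optimal one. The condition becomes stronger as $\beta$ grows.

**Proposition 2.** *Let $\beta>1$. If CSC returns the ideal affinity matrix, then each $X^t\cup-X^t$ is $\beta$-acute in $S_t$. Conversely, if each $X^t$ is a $\beta$-acute configuration in $S_t$, then CSC returns the ideal affinity matrix.*

Our constructions use a quantitative form of (3). We say that $Z$ has *margin* $(\epsilon,\gamma)$, where $\epsilon,\gamma>0$, if with the same quantifiers

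$$\langle y,z'\rangle\ge(1-\epsilon)h(y)\ \Longrightarrow\ \langle z,z'\rangle\ge\gamma.$$

Such a configuration is $(1+\epsilon)$-acute.

### 2.1 Examples

The regular hexagon is $\beta$-acute for every $\beta$. Indeed, $y$ is within $30^\circ$ of its maximizer $z$, and any $z'$ with $\langle z,z'\rangle\le0$ is at least $120^\circ$ from $z$. Thus Theorem 1 fails for $d=2$. In general dimension, nets give the simplest examples.

**Lemma 3.** *For all $d\ge1$ and $\beta>1$, there is a $\beta$-acute configuration in $\mathbb R^d$ with at most $4d(6\beta)^{d-1}$ points. There is also a configuration with margin $(\frac14,\frac14)$ and $e^{O(d)}$ points.*

## 3 Lower Bounds on the Number of Samples

The first two obstructions hold in every dimension.

**Theorem 4** (Volume and topological bounds). *Every $\beta$-acute configuration $Z\subset\mathbb R^d$ with $\beta>1$ satisfies*

$$|Z|\ge\Big(\frac{2\beta}{1+\beta}\Big)^d\qquad\text{and}\qquad\log|Z|\ge c\sqrt d.$$

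The first bound never exceeds $2^d$, and the hexagon shows that going further must use $d\ge3$. Define

$$r(Z):=\max\{\|y-z\|:z\in Z,\ y\in F_z\}.$$

This is the tangent of the angular covering radius of $Z$. In particular, every unit vector is within distance $r(Z)$ of each of its maximizers.

**Theorem 5** (Rigidity for large $\beta$). *There are absolute constants $\beta_0$ and $C_0$ such that, for all $d\ge3$ and $\beta\ge\beta_0$, every $\beta$-acute configuration in $\mathbb R^d$ satisfies $r(Z)\le C_0/\beta$.*

The proof has two steps. Symmetry of the inner product in (3) makes Birkhoff orthogonality for $h$ nearly symmetric, which forces small facets. Next, a facet that is small but much larger than $1/\beta$ creates a band on the sphere containing no samples. We use two samples with nearly parallel equators to force a third sample into that band.

## 4 Guarantees with Few Samples

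We begin with a small configuration that has a poor margin. It is built on an alternating binary tree, the pattern behind the alternating sums of normed spaces in [5].

**Lemma 6.** *If $b\ge4$ is a power of $4$, there is a configuration in $\mathbb R^b$ with at most $2^{5\sqrt b}$ points and margin $(\gamma,\gamma)$, where $\gamma=\frac18(4b)^{-2\log_2b}$.*

The main construction joins $L^2$ blocks while losing only a factor $L$ in the tolerance.

**Theorem 7** (Joining blocks). *Let $L$ be a positive integer, and let $\mathbb R^d$ be the orthogonal sum of at least $2$ and at most $L^2$ nonzero subspaces. Suppose each carries a configuration with at most $Q$ points and margin $(\gamma,\gamma)$, where $\gamma\le\frac14$. Then $\mathbb R^d$ carries a configuration $Z$ with*

$$\log|Z|\le CL\log(LQ)\qquad\text{and margin}\qquad\Big(\frac{\gamma^3}{2^{16}L},\ \frac{\gamma^3}{2^{16}L^2}\Big).$$

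As in [1], we arrange the blocks in rows, and support each sample on one row together with one block from each other row. We add two devices. A heavy *pivot* forces two nearly optimal samples to meet in a block where $y$ is large. A fixed budget of *tokens*, entering through square roots, keeps the samples on a sphere. It also bounds the light weights of an optimal sample in proportion to $y$, which controls the negative terms in the inner product.

Using nets or Lemma 6 inside the blocks gives the following.

**Theorem 8** (Small acute configurations). *Let $d\ge3$ and $0<\epsilon\le1$. There is a $(1+\epsilon)$-acute configuration $Z\subset\mathbb R^d$ with*

- $\log|Z|\le C\epsilon d$, *if $\epsilon\ge\sqrt{(\log d)/d}$;*
- $\log|Z|\le C\sqrt d$, *if $\epsilon\le d^{-1/2}(\log d)^{-13}$.*

## 5 Comparison with the Inradius Guarantee

For a configuration $Z$, let $\theta^x$ be the half-angle of the widest circular cone with axis $-x$ inside $\mathcal W(x)$. Then $\tan\theta^x$ is the inradius used in [9]. Theorem 4 of [9] certifies a positive by placing the vector in (1) inside this circular cone. Its condition for orthogonal pairs, which are the hardest, reads $\beta\le\sin\theta^x\tan\theta^x$.

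**Proposition 9.** *Let $Z\subset\mathbb R^d$ be a configuration with $d\ge3$. Then $\min_x\tan\theta^x=1/r(Z)$. If the circular cones certify all pairs for some $\beta>1$, then $|Z|\ge2(2/\sqrt3)^{d-2}$.*

For large $\beta$, Theorem 5 therefore shows that $\min_x\tan\theta^x\ge\beta/C_0$ is necessary for ideal affinities on symmetric data. In this range the condition of [9] can be improved by at most a constant factor. For $\beta$ near one, the inradius argument still needs $e^{\Omega(d)}$ samples, while the true requirement falls to $e^{\Theta(\sqrt d)}$.

## 6 Discussions and Future Directions

Our lower bounds concern the ideal affinity matrix. Connectivity alone can be much cheaper for specially placed samples. Consider the $4d-2$ points $\pm e_1$ and $(\pm e_1\pm e_i)/\sqrt2$, $i\ge2$. By reflection symmetry, a maximizer $x$ of $y$ has $x_1y_1\ge0$, so every pair $(x,e_1)$ is positive for every $\beta$.

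**Remaining Questions.** We have not determined the order of $\log N^\star$ in the window (2). The constants in Theorem 5 come from compactness and are not explicit. For fixed $\beta$, the exact exponential growth rate of $N^\star(d,\beta)$ is also open.

**Extensions.** When the subspaces are dependent, samples from one can create true positives in another. Proposition 2 then need not hold, and we do not know whether this can reduce the number of samples.

# Appendix

We use the following two results from the literature.

**Fact A** ([6]; see also [11]). *A finite simplicial complex with a free simplicial involution, $v$ vertices and $f$ maximal faces admits a continuous equivariant map to a sphere, with the antipodal action, of dimension at most $C\log v\log f$.*

**Fact B** ([2, 10]). *For a norm $g$, write $a\perp b$ if $g(a+tb)\ge g(a)$ for all real $t$. If this relation is symmetric and the dimension is at least three, then $g$ comes from an inner product.*

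We also use that, for $m\ge1$ and $0<\phi\le\pi/2$,

$$\text{covering }\mathcal S^m\text{ by caps of angular radius }\phi\text{ takes at least }2(\sin\phi)^{-m}\text{ caps}.\tag{4}$$

Indeed, substituting $\sin t=\sin\phi\sin s$ gives $\int_0^\phi\sin^{m-1}t\,dt\le\sin^m\phi\int_0^{\pi/2}\sin^{m-1}s\,ds$.

## A Details on Acute Configurations

### A.1 Proof of Proposition 2

Write $x''=-\operatorname{sign}(\langle x,x'\rangle)x'$, so that $\langle x,x''\rangle\le0$. By Farkas' lemma, (1) holds if and only if

$$\beta\,\ell(x'')\le\ell(x)\quad\text{for every linear functional }\ell\text{ that is maximized over }X\text{ at }x.\tag{5}$$

By independence, a functional may be prescribed separately on each subspace.

Suppose the output is ideal, and let $Z=X^t\cup-X^t$. Take $y\in S_t$, a maximizer $z$, and $z'\in Z$ with $\langle z,z'\rangle\le0$. We must show that $\beta\langle y,z'\rangle\le h(y)$. This is trivial if $z'=-z$. Otherwise, after negating all three vectors if necessary, $z\in X^t$ and $z'=\pm x'$ for another sample $x'\in X^t$. Now apply (5) to the functional that equals $\langle y,\cdot\rangle$ on $S_t$ and vanishes on the other subspaces.

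Conversely, suppose each $X^t$ is $\beta$-acute. For $x,x'\in X^t$, restricting $\ell$ to $S_t$ turns (5) into the contrapositive of (3). For $x\in X^s$ and $x'\in X^t$ with $s\ne t$, let $\ell$ equal $\langle x,\cdot\rangle$ on $S_s$, equal $\langle x'',\cdot\rangle$ on $S_t$, and vanish on the other subspaces. It is maximized at $x$ and has $\ell(x)=\ell(x'')=1$, so (5) fails. ∎

### A.2 Proof of Lemma 3

Let $0<\tau\le\frac12$ and take a maximal $\tau$-separated subset of the sphere. The balls of radius $\tau/2$ around its points have disjoint interiors and lie in the shell with radii $1\pm\tau/2$. Comparing volumes shows that there are at most $2d(3/\tau)^{d-1}$ points. Let $Z$ consist of these points and their negatives.

A unit vector $y$ with maximizer $z$ has $\|y-z\|\le\tau$. Hence $h(y)\ge\frac78$, so $Z$ spans, and $\langle z,z'\rangle\ge\langle y,z'\rangle-\tau$. Take $\tau=1/(2\beta)$ for the first claim and $\tau=\frac14$ for the second. ∎

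## B Lower Bounds

### B.1 Proof of Theorem 4

*Volume.* The pyramids $P_z=\operatorname{conv}(\{0\}\cup F_z)$ cover $K$. If $\langle z,z'\rangle\le0$, then by (3) the functional $\langle\cdot,z'\rangle$ maps $P_z$ into $[-1,1/\beta]$. This applies to at least one of $\pm z'$ for every $z'\in Z$, so $P_z-P_z\subset(1+1/\beta)K$. The Brunn–Minkowski inequality gives

$$2^d\operatorname{vol}P_z\le(1+1/\beta)^d\operatorname{vol}K.$$

Summing over $z$ proves the first bound.

*Topology.* Let $\Sigma$ be the complex on $Z$ whose faces are the subsets of the sets $H_z=\{z'\in Z:\langle z,z'\rangle>0\}$. This is a sign complex in the sense of [7]. Negation acts freely on it, and it has $|Z|$ vertices and at most $|Z|$ maximal faces.

For a unit vector $y$, give the vertex $z'$ a weight proportional to $\max\{\langle y,z'\rangle-h(y)/\beta,\,0\}$. These weights are not all zero, since $\beta>1$. By (3) they are supported in $H_z$, where $z$ is a maximizer of $y$. They therefore define a continuous equivariant map $\mathcal S^{d-1}\to\Sigma$. Fact A and the Borsuk–Ulam theorem give $d-1\le C\log^2|Z|$. Together with $|Z|\ge2$, this proves the second bound. ∎

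### B.2 Proof of Theorem 5

If the theorem fails, there is a sequence of $\beta$-acute configurations, in dimensions at least three, along which $\beta\to\infty$ and $r\beta\to\infty$, where $r=r(Z)$. All limits below are along this sequence.

**Step 1: $r\to0$.** Let $s=\max\{h(y-z):z\in Z,\ y\in F_z\}$. We first show that $s\to0$.

Suppose not, and pass to a subsequence on which $s$ is bounded away from zero. Restrict $h$ to a three-dimensional subspace containing a pair $y,z$ that attains $s$. By John's theorem, we can identify these subspaces with $\mathbb R^3$ so that the restricted norms are uniformly equivalent. Along a further subsequence they converge locally uniformly to a norm $g$, and the segments $[y,z]$ converge to a nondegenerate segment in the unit sphere of $g$. So $g$ does not come from an inner product.

By Fact B, there are nonzero $a,b$ such that $g(a+tb)\ge g(a)$ for all $t$, while $g(b+t_0a)<g(b)$ for some $t_0$. Negating $a$ if necessary, assume $t_0>0$. For a small fixed $\tau>0$, the vectors $a'=a+\tau b$ and $b'=b+\tau a$ satisfy

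$$g(b'+t_0a')<g(b'),\qquad g(a'-\tau b')=(1-\tau^2)g(a)<g(a').$$

Eventually both inequalities hold for $h$, with a fixed gap $\kappa>0$. View $a',b'$ in the original space, and let $z,z'$ be maximizers of $a',b'$ respectively. Then

$$\langle a',-z'\rangle\ge\kappa/t_0,\qquad\langle b',z\rangle\ge\kappa/\tau.$$

Since $h(a')$ and $h(b')$ are bounded and $\beta\to\infty$, (3) gives both $\langle z,-z'\rangle>0$ and $\langle z',z\rangle>0$. This contradiction shows that $s\to0$.

For $y\in F_z$, the vector $y-z$ is orthogonal to $z$. Hence $\|\cdot\|\le\sqrt{1+r^2}\,h(\cdot)$. It follows that $r\le s\sqrt{1+r^2}$, and so $r\to0$.

**Step 2: a forbidden sample.** Choose $x\in Z$ and a unit vector $u$ orthogonal to $x$ with $y=x+ru\in F_x$. Choose a unit vector $v$ orthogonal to both $x$ and $u$. Put $\theta_1=r^{2/3}$ and $\theta_2=r^{1/3}$. Recall that $1/\beta=o(r)$.

Let $x_1$ be a maximizer of $x+\theta_1v$. It is within $r$ of the normalization of that vector, so

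$$\|x_1-x\|=o(1),\qquad\langle x_1,v\rangle=(1+o(1))\theta_1,\qquad|\langle x_1,u\rangle|\le r.$$

Hence there is $\lambda=O(r/\theta_1)=o(1)$ such that $w_1=u-\frac r2x+\lambda v$ is orthogonal to $x_1$.

Let $x_2$ be a maximizer of $x+\theta_2(v-\lambda u)$. The latter vector has inner product $-r/2$ with $w_1$, so

$$\|x_2-x\|=o(1),\qquad\langle x_2,v\rangle=(1+o(1))\theta_2,\qquad\langle x_2,w_1\rangle=O(r).$$

We seek $w=w_1+\alpha_1x+\alpha_2v$ with $\langle w,x_1\rangle=2/\beta$ and $\langle w,x_2\rangle=-2/\beta$. This system has determinant $(1+o(1))\theta_2$ and right-hand side $(2/\beta,\,O(r))$. By Cramer's rule,

$$\alpha_1=O(1/\beta+r\theta_1/\theta_2)=o(r),\qquad\alpha_2=O(r/\theta_2)=o(1).$$

Thus $\langle w,x\rangle=-r/2+o(r)$, $\langle w,u\rangle=1$, and $1\le\|w\|=1+o(1)$.

Let $x'$ be a maximizer of $w$, and put $e=x'-w/\|w\|$, so that $\|e\|\le r$. Since $h(w)<2$, (3) gives $\langle x',x_1\rangle>0>\langle x',x_2\rangle$. Therefore $\langle e,x_1\rangle>-2/\beta$ and $\langle e,x_2\rangle<2/\beta$. Both inner products differ from $\langle e,x\rangle$ by $o(r)$, so $\langle e,x\rangle=o(r)$. Consequently,

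$$\langle x,x'\rangle=-\tfrac r2+o(r)<0,\qquad\langle y,x'\rangle=\tfrac r2+o(r)>\tfrac1\beta.$$

As $h(y)=1$ and $x$ is a maximizer of $y$, this contradicts (3). ∎

## C Constructions

### C.1 Proof of Lemma 6

**The configuration.** Index the coordinates by the leaves of a complete binary tree of height $H=\log_2b$. Leaves have height zero, and each node is identified with its set of leaves. For an integer $j$, define a *$j$-selection* of a node recursively:

- For a leaf, it is the leaf itself.
- For an internal node whose height has the parity of $j$, it is the union of a $j$-selection of each child.
- For any other node, it is a $j$-selection of one child.

Two facts follow by induction. A nonempty intersection of a $j$-selection with a descendant node is a $j$-selection of that node. Two selections of the same node with opposite parities share exactly one leaf.

Choose a leaf $p$, called the pivot, and let $\nu_j$ be its ancestor of height $j$. Put $B_0=\{p\}$. For $1\le j\le H$, choose a $j$-selection $B_j$ of the node $\nu_j\setminus\nu_{j-1}$. With $\delta=1/(4b)$, let $V$ consist of all vectors

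$$v=\sum_{j=0}^H\delta^j\sum_{i\in B_j}\pm e_i.$$

They have a common norm $R$, with $1\le R^2\le2$. The set $V$ is invariant under sign changes and tree automorphisms, so $Z=V/R$ is a configuration.

If there are $2^{\ell_j}$ signed choices of $B_j$, then $\ell_1=1$, $\ell_2=2$ and $\ell_{j+2}=2\ell_j+1$. Hence

$$\log_2|V|=1+H+\sum_{j=1}^H\ell_j=5\sqrt b-4.$$

**Nearly optimal vectors.** Fix $y$ with $\|y\|_\infty=1$, so that $\max_{v\in V}\langle y,v\rangle\in[1,\frac54]$. Write $m(\nu)=\max_{i\in\nu}|y_i|$. Call $v$ *good* if $\langle y,v\rangle$ is within $\sigma=\delta^{2H}/4$ of the maximum. A good $v$ has three properties.

(a) Its pivot satisfies $|y_p|\ge1-\sigma-b\delta\ge\frac12$.

(b) If $v_i\ne0$ and $|y_i|\ge\delta^H/2$, then $v_iy_i>0$. Otherwise a sign change would gain at least $\delta^{2H}>\sigma$.

(c) Suppose the restriction of $v$ to a node $\nu$ is nonzero, is supported in a child $\mu$, and has all its nonzero entries of one magnitude $a$. If $m(\nu)\ge\delta^H/2$, then $m(\mu)\ge\delta\,m(\nu)$.

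To see (c), note that $\nu$ contributes at most $ab\,m(\mu)$ to $\langle y,v\rangle$. An automorphism and sign changes inside $\nu$ make this contribution at least $a\,m(\nu)$. Since $a\ge\delta^H$, we get $b\,m(\mu)\ge m(\nu)-\sigma/a\ge m(\nu)/2$.

**The inner product.** We claim that good vectors $v,v'$ satisfy $\langle v,v'\rangle\ge\delta^{2H}$. If their pivots coincide, (a) and (b) give $\langle v,v'\rangle\ge1-b\delta^2$, which suffices.

Otherwise let $t$ be the height of the lowest common ancestor of the pivots. We use $p,\nu_j,B_j$ for the data of $v$. On $\nu_{t-1}$, the vector $v'$ is supported on a $t$-selection $B'$, with entries $\pm\delta^t$. Let $j\le t-1$ be minimal such that $B'$ meets $\nu_j$.

If $j=0$, put $i=p$. If $j\ge1$, then $B'\cap\nu_j$ lies in the single child $\nu_j\setminus\nu_{j-1}$. So $j$ and $t$ have opposite parities, and $B'$ meets $B_j$ in exactly one leaf $i$. Walk down from $\nu_j$ to $i$, starting with $m(\nu_j)\ge\frac12$. Property (c) applies to $v'$ at the first step. At every later step it applies to one of $v,v'$, because their selections have opposite parities.

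In both cases $|y_i|\ge\delta^H/2$, and (b) gives $v_iv'_i=\delta^{t+j}$. All other common coordinates in $\nu_{t-1}$ lie outside $\nu_j$, where the entries of $v$ have magnitude at most $\delta^{j+1}$. So $\nu_{t-1}$ contributes at least

$$\delta^{t+j}(1-b\delta)\ge\tfrac34\delta^{2t-1}$$

to $\langle v,v'\rangle$. By symmetry, so does its sibling. The coordinates outside $\nu_t$ contribute at least $-b\delta^{2t+2}$. This proves the claim.

Finally, $\gamma=\delta^{2H}/8$ satisfies $\frac54\gamma\le\sigma$ and $\gamma\le\delta^{2H}/R^2$. Thus $Z$ has margin $(\gamma,\gamma)$. ∎

### C.2 Proof of Theorem 7

**The configuration.** Let $Z_i$ be the configuration in block $i$. Arrange the blocks in at most $L$ rows, each with at most $L$ blocks. Put $M=32L$ and $\eta=\gamma/(4M)$.

A *profile* consists of a pivot block $p$ and integer token counts $n_i\ge0$ for $i\ne p$, with $\sum_in_i=M$. In each row other than that of $p$, at most one block may hold tokens. The weights of the profile are

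$$a_p=1,\qquad a_i=\eta\sqrt{n_i}\quad(i\ne p).$$

At most $2L$ weights are nonzero, each nonzero weight is at least $\eta$, and $\sum_{i\ne p}a_i\le\eta M\le\frac1{16}$.

Let $V$ consist of all vectors $\sum_ia_iz_i$ with $z_i\in Z_i$. They have squared norm $R^2=1+\eta^2M\le2$. Every block can be the pivot, and $z_p$ can be negated, so $V$ spans. Thus $Z=V/R$ is a configuration. Counting the pivot, one designated block in each other row, the tokens, and the $z_i$ gives

$$|Z|\le L^2\cdot L^L\cdot2^{M+2L}\cdot Q^{2L}.$$

**Nearly optimal vectors.** Fix $y\ne0$, put $w_i=\max_{z\in Z_i}\langle y,z\rangle$, and scale $y$ so that $\max_iw_i=1$. Then

$$G:=\max_{v\in V}\langle y,v\rangle=\max_{\text{profiles}}\sum_ia_iw_i\in\big[1,\tfrac{17}{16}\big].$$

Put $\sigma=\gamma^2\eta/12$. Let $v=\sum_ia_iz_i$ attain $G$, and let $v'=\sum_ia'_iz'_i$ satisfy $\langle y,v'\rangle\ge G-\sigma$. Denote their pivots by $p$ and $p'$. Both profiles are within $\sigma$ of optimal, so $w_p,w_{p'}\ge\frac78$. Moreover,

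$$\sum_ia'_i\big(w_i-\langle y,z'_i\rangle\big)\le\sigma.\tag{6}$$

Both profiles also have the following property.

($*$) A block of weight zero with $w_i\ge\frac12$ lies neither in the pivot's row nor in a row without tokens.

Otherwise we could move one token to it from a block holding at least $M/(2L)=16$ tokens. This would gain at least $\eta\big(\frac12-(4-\sqrt{15})\big)>\sigma$.

**A common block.** We find a block $q$ in the row of $p$ with $w_q\ge\frac12$ and $a_q,a'_q>0$.

If $p'$ lies in that row, take $q=p'$. Otherwise, ($*$) applied to $v'$ and the block $p$ shows that $v'$ has tokens in that row, at a single block $q$. If $q\neq p$, moving all these tokens to $p$ is allowed. In either case $a'_q(w_p-w_q)\le\sigma$, so $w_q\ge\frac78-\sigma/\eta\ge\frac12$.

For either choice of $q$, ($*$) applied to $v$ gives $a_q>0$.

**The negative terms.** Let $B$ be the set of blocks with $a_ia'_i>0$ and $\langle z_i,z'_i\rangle<\gamma$. Since $v$ is optimal, $z_i$ is a maximizer in its block whenever $a_i>0$. The margin of $Z_i$ therefore gives $w_i-\langle y,z'_i\rangle\ge\gamma w_i$ for $i\in B$; this is trivial when $w_i=0$. By (6),

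$$\sum_{i\in B}a'_iw_i\le\gamma\eta/12.\tag{7}$$

In particular $p,p',q\notin B$, and

$$\langle v,v'\rangle\ge\gamma\eta\,a_q-\sum_{i\in B}a_ia'_i.\tag{8}$$

If $q=p$, then $a_q=1$, and Cauchy–Schwarz bounds the sum in (8) by $\eta^2M=\gamma\eta/4$.

If $q\ne p$, then moving one token of $v$ from $i\in B$ to $q$ cannot improve $v$. Hence

$$\frac{w_i}{\sqrt{n_i}}\ge w_i\big(\sqrt{n_i}-\sqrt{n_i-1}\big)\ge w_q\big(\sqrt{n_q+1}-\sqrt{n_q}\big)\ge\frac1{6\sqrt{n_q}}.$$

That is, $a_i\le6w_ia_q$. By (7), the sum in (8) is at most $\gamma\eta a_q/2$.

In both cases $\langle v,v'\rangle\ge\gamma\eta^2/2$. So $Z$ has margin $(\sigma/2,\gamma\eta^2/4)$, which implies the stated margin. ∎

### C.3 Proof of Theorem 8

Lemma 3 handles bounded $d$, and also $\epsilon$ bounded away from zero. We may thus assume that $d$ is large and $\epsilon$ is small.

For the first claim, put $L=\lfloor2^{-22}/\epsilon\rfloor$, so that $2\le L\le\sqrt d$. Split $\mathbb R^d$ into $L^2$ blocks of dimension at most $2d/L^2$, and use Lemma 3 in each, with $\gamma=\frac14$. Theorem 7 gives a $(1+\epsilon)$-acute configuration with

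$$\log|Z|=O(d/L+L\log L)=O(\epsilon d+\epsilon^{-1}\log d)=O(\epsilon d).$$

For the second claim, suppose that for every large $b$ that is a power of $4$, there is a configuration in $\mathbb R^b$ with $e^{O(\sqrt b)}$ points and margin $(\gamma_b,\gamma_b)$, where $\gamma_b\le\frac14$. Given $d$, choose such a $b$ in $[\log^2d,\,4\log^2d)$. Split $\mathbb R^d$ into $\lfloor d/b\rfloor$ blocks of dimension $b$ and fewer than $b$ lines, and give each line its two unit vectors. There are at most $2d/b$ blocks. Theorem 7 with $L=\lceil\sqrt{2d/b}\,\rceil\le\sqrt d$ gives

$$\log|Z|=O\big(L(\sqrt b+\log d)\big)=O(\sqrt d)\qquad\text{and margin}\qquad\Big(\frac{\gamma_b^3}{2^{16}\sqrt d},\ \frac{\gamma_b^3}{2^{16}d}\Big).\tag{9}$$

We use (9) twice. Lemma 6 supplies $\gamma_b=\exp(-O((\log\log d)^2))$, so (9) gives margin $(d^{-2},d^{-2})$ in every large dimension. We may therefore repeat the argument with $\gamma_b=b^{-2}$. The first margin parameter is then at least $2^{-28}d^{-1/2}(\log d)^{-12}$, which exceeds $d^{-1/2}(\log d)^{-13}$ for large $d$. ∎

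## D Remaining Proofs

### D.1 Proof of Theorem 1

By Proposition 2, there is a $\beta$-acute $Z\subset\mathbb R^d$ with $|Z|\le2N^\star$. For $\beta\ge\beta_0$, Theorem 5 and (4) give $N^\star\ge(\beta/C_0)^{d-1}$. Hence $N^\star\ge(c_0\beta)^{d-1}$ for all $\beta>1$, where $c_0=1/\max\{\beta_0,C_0,2\}$. Together with Lemma 3 and Proposition 2, this proves part 3.

For $\beta\ge c_0^{-2}$, the same bound gives $\log N^\star\ge\frac d3\log\beta$. For $1<\beta\le c_0^{-2}$, we have $\log\frac{2\beta}{1+\beta}\ge c\log\beta$. Since $N^\star\ge d\geq3$, we also have $\log|Z|\le2\log N^\star$. Part 1 now follows from Theorem 4.

Part 2 follows from Lemma 3 for $\beta\ge2$, and from Theorem 8 for $\beta\le2$. In the window (2), use the configuration built for $\epsilon=\sqrt{(\log d)/d}$. By Proposition 2, placing an isometric copy in each subspace gives the ideal affinity matrix. ∎

### D.2 Proof of Proposition 9

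The polar of $\mathcal W(x)$ is the cone over $F_x$. The polar of the circular cone with axis $-x$ and half-angle $\theta$ is the circular cone with axis $x$ and half-angle $\pi/2-\theta$. Hence $\cot\theta^x=\max_{y\in F_x}\|y-x\|$, which proves the identity.

Let $x$ minimize $\theta^x$, and write $\theta=\theta^x$. Then $h(w)\ge\sin\theta$ for every unit vector $w$. Suppose the circular cone at $x$ contains $\beta x''-x$ for every $x''\in Z$ with $\langle x,x''\rangle\le0$. By convexity it also contains $x''-x$. By the inscribed angle theorem, $x''$ is within angle $2\theta$ of $-x$.

Thus every point of $Z$ projects onto $x^\perp$ with norm at most $2\sin\theta$. Since $h(w)\ge\sin\theta$, every unit vector $w\in x^\perp$ is within $60^\circ$ of a nonzero projection. Applying (4) on $\mathcal S^{d-2}$ gives $|Z|\ge2(2/\sqrt3)^{d-2}$. ∎
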